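# On approximate solutions to a Neumann problem with non-linearity of exponential type: existence, strong convergence and a critical exponent for boundedness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Neumann problem for $-\Delta y+y=f(y)+g$ in a bounded Lipschitz domain of $\mathbb R^N$, $N\ge2$. Here $f$ is positive, increasing and strictly convex, with $\liminf_{t\to\infty}tf'(t)/f(t)>1$. An approximate solution is a weak solution for the solvable datum nearest to $g$ in $L^p$. We prove that approximate solutions exist whenever $2N/(N+2)<p<\infty$, and that there is exactly one if $g$ is not solvable. For $p\ge2$, the optimal states of the fictitious control problems of Kogut, Manzo and Putchenko converge strongly in $H^1$ to approximate solutions, along subsequences if $g$ is solvable. This settles the case $p=2$ left open by those authors and removes star-shapedness. A Pohozaev inequality contained in their definition has to be dropped, as an example shows.

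If $g$ is bounded and not solvable and $p\le2$, we show that the approximate solution is bounded in every dimension. For $f(t)=e^t$ and $N\ge10$, this remains true for $p<p_N=\frac14\big(N+2-\sqrt{(N-2)(N-10)}\big)$, and for $p=p_N$ if $N\ge11$. For every $p>p_N$ it fails for some bounded $g$.

**MSC:** 35J25; 35J61; 35B65; 49J20; 49K20

**Keywords:** approximate solution; fictitious control; stable solution; optimality system; critical exponent

## 1 Introduction

The subject of this paper is the boundary value problem (BVP)

$$-\Delta y+y=f(y)+g\quad\text{in }\Omega,\qquad \frac{\partial y}{\partial\nu}=0\quad\text{on }\partial\Omega,\tag{1.1}$$

where $g\in L^p(\Omega)$ and $f$ is convex and superlinear, the model being $f(t)=e^t$.

Such problems may have several solutions or none. Minimal solutions of the Dirichlet analogue were studied by Crandall and Rabinowitz [4], Mignot and Puel [5], and Brezis and Vázquez [7]. For the structure of the set of solvable data see Berestycki and Lions [10] and Baras and Pierre [11]. At the limit of solvability, the solution of the Dirichlet problem $-\Delta y=\lambda f(y)$ in a smooth domain is bounded if $N\le9$, by Cabré, Figalli, Ros-Oton and Serra [8]. It can be unbounded if $N\ge10$ [6], and partial regularity in that range is studied by Figalli and Franceschini [9].

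Building on Casas, Kavian and Puel [2], Kogut, Manzo and Putchenko [1] proposed to replace $g$ by a nearest datum $g^*$ for which (1.1) is solvable. The corresponding solutions are called approximate solutions. To attain them one minimizes

$$J_\varepsilon(u,y)=\frac\varepsilon2\|\Delta y\|_{L^2(\Omega)}^2+\frac1p\|g-u\|_{L^p(\Omega)}^p\tag{1.2}$$

over pairs in which $y$ solves (1.1) with the fictitious control $u$ in place of $g$. A later regularization scheme for related control problems is given in [3].

The main result of [1], Theorem 7.2, states that approximate solutions exist and that some of them are weak $H^1$ cluster points of the optimal states. It assumes $N>2$, $p>2$, a star-shaped domain, and a strictly convex $f$ of exponential type. The case $g\in L^2(\Omega)$ is posed there as an open question.

Our purpose is to answer that question and to find out when the approximate solution is unique and bounded. We work on any bounded Lipschitz domain, under condition (F) below, with $2N/(N+2)<p<\infty$. The results, stated in full in Theorems 8.3 and 8.4, are as follows.

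- Approximate solutions exist and the optimal controls converge strongly. If (1.1) has no solution, the approximate solution is unique, and for $p\ge2$ the whole family of optimal states converges to it strongly in $H^1$.
- If (1.1) has no solution, $g$ is bounded and $p\le2$, the approximate solution is bounded **in every dimension**.
- For $f(t)=e^t$ and $N\ge10$ we find the exponent $p_N>2$ beyond which this boundedness fails. Only the pair $(N,p)=(10,3)$ is left undecided.

The second statement does not follow from the regularity theory of stable solutions, which can be singular for $N\ge10$. It holds because $(g-g^*)^{p-1}$ is a positive supersolution of the linearized equation. Near a singularity this function would grow so fast that $g^*$ would cancel $f(y)$.

The definition of an approximate solution in [1] also includes a Pohozaev inequality. That inequality can fail under Neumann conditions, and if it is retained the set of approximate solutions can be empty (Remark 8.2). We therefore omit it, and we use no result of [1].

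Section 2 fixes the setting. Section 3 derives a priori estimates from stability. Sections 4 and 5 treat the control problems and their limit. Section 6 contains the bound valid in all dimensions and the optimality conditions, and Section 7 determines $p_N$. The main theorems are assembled in Section 8.

## 2 Setting of the problem and preliminaries

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected Lipschitz domain, and

$$\frac{2N}{N+2}<p<\infty,\qquad p'=\frac p{p-1},\qquad \sigma=\frac1{p-1}.\tag{2.1}$$

Function spaces and integrals are taken over $\Omega$, and $\|\cdot\|_q$ is the $L^q$ norm. We put $a(y,\xi)=\int(\nabla y\cdot\nabla\xi+y\xi)$ and $\|y\|^2=a(y,y)$. By (2.1), $H^1$ embeds compactly in $L^{p'}$. Writing $f'$ for the left derivative, we assume:

**(F)** $f:\mathbb R\to(0,\infty)$ is increasing and strictly convex, and there are $\theta>1$ and $t_0>0$ such that $tf'(t)\ge\theta f(t)$ for $t\ge t_0$.

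Then $f'$ is positive, increasing, left-continuous and unbounded, and $f(t)-t\ge|t|-C$ on $\mathbb R$.

**Remark 2.1** In [1], $f=F'$ is strictly convex and $0<F\le C_Ff$. This implies (F). Indeed, $f$ is positive, convex and integrable at $-\infty$, hence increasing. Integrating the positive part of its tangent line at $t$ gives $F(t)\ge f(t)^2/(2f'(t))$, so $f\le2C_Ff'$. Condition (F) also admits growth like any power $t^m$, $m>1$.

**Definition 2.2** A *weak solution for* $u\in L^p$ is a function $y\in H^1$ with $f(y)\in L^1$ and

$$a(y,\xi)=\int(f(y)+u)\xi\qquad\text{for all }\xi\in C_0^\infty(\mathbb R^N).\tag{2.2}$$

We denote by $K$ the set of $u\in L^p$ that admit a weak solution, and call such data *solvable*. The set $\Xi_\Delta$ consists of the pairs $(u,y)$ in which $y$ is a weak solution for $u$ and $\Delta y\in L^2$. Its projection on the first component is $\Lambda$.

Let $P_t$ be the Neumann heat semigroup. We use the following standard facts (see [17]). Its kernel $P_t(x,x')$ is continuous on $\Omega\times\Omega$, symmetric and non-negative, and has integral one in each variable. It is bounded by $C(1+t^{-N/2})$. By this bound and the spectral gap, it tends uniformly to $1/|\Omega|$ as $t\to\infty$.

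Hence $G=\int_0^\infty e^{-t}P_t\,dt$ is symmetric and order preserving, $G1=1$, and for some $c_\Omega>0$

$$Gh\ge c_\Omega\int h\quad(0\le h\in L^1),\qquad G:L^q\to L^r\ \text{ is bounded if }\ 0\le\frac1q-\frac1r<\frac2N.\tag{2.3}$$

Iterating the second property gives

$$\xi\in L^1,\quad 0\le\xi\le CG\xi\quad\Longrightarrow\quad\xi\in L^\infty.\tag{2.4}$$

If $h\in L^p+L^2$, then $z=Gh$ lies in $H^1$ and $a(z,\xi)=\int h\xi$ for all $\xi\in H^1$. We then write $h=Az$.

**Lemma 2.3** *A function $y\in H^1$ with $f(y)\in L^1$ is a weak solution for $u$ if and only if $y=G(f(y)+u)$. In that case*

$$\|y\|_1\le C+\|u\|_1,\qquad \|y\|^2=\int(f(y)+u)y.\tag{2.5}$$

*Proof* By bounded smooth approximation, (2.2) extends to $\xi\in H^1\cap L^\infty$. For $\xi=G\omega$ with $\omega\in L^\infty$, it reads $\int y\omega=\int\omega\,G(f(y)+u)$, which gives one implication.

Conversely, these test functions suffice. If $\xi\in H^1\cap L^\infty$, the functions $P_t\xi$ belong to $G(L^\infty)$, are uniformly bounded, and tend to $\xi$ in $H^1$ as $t\to0$.

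Taking $\xi=1$ gives $\int(f(y)-y)=-\int u$, and hence the $L^1$ bound. For the equality, test with truncations of $y$ and use monotone convergence on $\{y>0\}$ and dominated convergence elsewhere. □

If $(u,y)\in\Xi_\Delta$, then $f(y)+u=y-\Delta y\in L^2$, so $y\in G(L^2)$. For $y\in G(L^2)$ we have $\|\nabla y\|_2^2=-\int y\Delta y$, and Poincaré's inequality yields

$$\|y\|\le C(\|y\|_1+\|\Delta y\|_2).\tag{2.6}$$

Since $G:L^2\to H^1$ is compact, a subset of $G(L^2)$ on which the right-hand side is bounded is relatively compact in $H^1$.

## 3 Minimal solutions and a priori estimates

We call $z\in L^1$ a *supersolution for* $u\in L^p$ if $f(z)\in L^1$ and $z\ge G(f(z)+u)$. Consider the iteration

$$z_0=Gu,\qquad h_j=\min\{f(z_{j-1}),j\},\qquad z_j=G(h_j+u)\quad(j\ge1).\tag{3.1}$$

The next result adapts the stability method of [4, 5, 7] to unbounded data. The growth condition in (F) is the one used in [7] for energy bounds.

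**Proposition 3.1** *Suppose $u\in L^p$ has a supersolution. Then $z_j$ increases to a weak solution $y=\underline y(u)$ that lies below every supersolution, and*

$$\int f'(y)\xi^2\le\|\xi\|^2\qquad\text{for all }\xi\in H^1.\tag{3.2}$$

*There is $\eta>0$, independent of $u$, such that $\|u\|_p\le R$ implies*

$$\|y\|+\int f(y)(y^+)^{1+2\eta}\le C(R).\tag{3.3}$$

*Proof* By induction, $z_j$ increases and stays below every supersolution. In particular $h_j\le f(z_j)$. By monotone convergence, the limit $y\in L^1$ satisfies $f(y)\in L^1$ and $y=G(f(y)+u)$.

*Step 1: stability.* Put $V=\min\{f'(y-1/k),k\}$. Suppose the lowest eigenvalue of $A-V$ is negative. A non-negative eigenfunction $\xi$ then satisfies $\xi\le G(V\xi)$. It is bounded by (2.4), so we may normalize it by $\|\xi\|_\infty=1/k$. Convexity gives $f(y)-f(y-\xi)\ge V\xi$, and therefore

$$y-\xi\ge G(f(y-\xi)+u).$$

This contradicts the minimality of $y$. Thus $\int V\xi^2\le\|\xi\|^2$ for all $\xi\in H^1$, and letting $k\to\infty$ gives (3.2).

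*Step 2: the estimate.* Choose $\eta\in(0,1)$ with $1+\eta<\theta$ and $H^1\subset L^{(1+\eta)p'}$. Write $z=z_j$ and $h=h_j$, and for $k\ge1$ set

$$\xi=z^+\min\{z^+,k\}^\eta,\qquad \zeta=z^+\min\{z^+,k\}^{2\eta}.$$

These functions lie in $H^1$. They satisfy $\xi^2=z\zeta$, $|\nabla\xi|^2\le(1+\eta)\nabla z\cdot\nabla\zeta$ and $\zeta\le1+\xi^{1+\eta}$. By (F), (3.2) and $z\le y$,

$$\theta\int h\zeta-C\le\int f'(z)\xi^2\le\|\xi\|^2\le(1+\eta)\int(h+u)\zeta.$$

Since $1+\eta<\theta$, it follows that

$$\int h\zeta+\|\xi\|^2\le C(1+R\|\zeta\|_{p'})\le C(R)(1+\|\xi\|^{1+\eta}).$$

As $\eta<1$, the left-hand side is at most $C(R)$. Letting $k\to\infty$ gives $\int h(z^+)^{1+2\eta}\le C(R)$. Hence

$$\|z\|^2=\int(h+u)z\le C(R)+CR\|z\|.$$

Letting $j\to\infty$ proves that $y\in H^1$ and that (3.3) holds. By Lemma 2.3, $y$ is a weak solution. □

**Proposition 3.2**

(a) *If $u_k\in K$ and $u_k\to u$ in $L^p$, then a subsequence of $y_k=\underline y(u_k)$ converges strongly in $H^1$ to a weak solution $y$ for $u$, with $f(y_k)\to f(y)$ in $L^1$.*

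(b) *The set $K$ is non-empty, closed and convex. If $u\in K$, $v\in L^p$ and $v\le u$, then $v\in K$.*

(c) *The bounded data that have a bounded weak solution are dense in $K$. In particular $K=\overline\Lambda$.*

*Proof* (a) By (3.3) we may assume that $y_k\to y$ weakly in $H^1$, strongly in $L^2\cap L^{p'}$, and almost everywhere. The same estimate makes $f(y_k)$ and $f(y_k)y_k$ equi-integrable, so both converge in $L^1$. Thus $y$ is a weak solution for $u$. The equality in (2.5) gives $\|y_k\|\to\|y\|$, so the convergence is strong.

(b) We have $-f(0)\in K$, and closedness follows from (a). The remaining claims follow from Proposition 3.1. A solution for $u$ is a supersolution for every $v\le u$. As in [1, 2], a convex combination of solutions is a supersolution for the same combination of the data.

(c) Let $y$ be a weak solution for $u$. By Jensen's inequality, $P_ty\ge G(f(P_ty)+P_tu)$. Hence $P_tu\in K$ and $GP_tu\le\underline y(P_tu)\le P_ty$. All these functions are bounded, and $P_tu\to u$ in $L^p$ as $t\to0$. □

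## 4 Fictitious controls and the nearest solvable datum

Fix $g\in L^p$. The optimal control problems of [1] are

$$\text{minimize }J_\varepsilon(u,y)\quad\text{over }(u,y)\in\Xi_\Delta.\tag{4.1}$$

**Lemma 4.1** *Let $(u_k,y_k)\in\Xi_\Delta$ with $\|u_k\|_p+\|\Delta y_k\|_2$ bounded. Along a subsequence, $u_k\rightharpoonup u$ in $L^p$, $y_k\to y$ in $H^1$ and $\Delta y_k\rightharpoonup\Delta y$ in $L^2$, where $(u,y)\in\Xi_\Delta$. Consequently (4.1) has a minimizer for every $\varepsilon>0$.*

*Proof* The convergences follow from (2.5) and (2.6), and we may also assume $y_k\to y$ almost everywhere. The functions $f(y_k)=y_k-\Delta y_k-u_k$ are bounded in $L^{\min\{p,2\}}$, so they tend to $f(y)$ in $L^1$. Thus $(u,y)\in\Xi_\Delta$. Since $(-f(0),0)\in\Xi_\Delta$, weak lower semicontinuity gives a minimizer. □

By Proposition 3.2 and the uniform convexity of $L^p$, there is a unique point $g^*\in K$ nearest to $g$. The function $\min\{g^*,g\}$ belongs to $K$ and is no farther from $g$, so $g^*\le g$. Put

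$$\varphi=(g-g^*)^{p-1}\in L^{p'},\qquad\text{so that}\qquad g^*=g-\varphi^\sigma.$$

The nearest point is characterized by

$$\int\varphi\,(u-g^*)\le0\qquad\text{for all }u\in K.\tag{4.2}$$

The following statement is a counterpart of Martel's uniqueness theorem for extremal solutions [12]. The function $\varphi$ plays the role of the weak eigenfunctions in [13].

**Theorem 4.2** *If $g\notin K$, there is exactly one weak solution $y^*$ for $g^*$. Moreover, $f'(y^*)\varphi\in L^1$ and*

$$\varphi\ge G(f'(y^*)\varphi)\ge\mathrm{const}>0.\tag{4.3}$$

*Proof* Let $y^*=\underline y(g^*)$. Take $0\le h\in L^\infty$ and $\xi=Gh$, and for $t,k>0$ put

$$d=\min\Big\{\frac{f(y^*)-f(y^*-t\xi)}t,\,k\Big\}.$$

Then $y^*-t\xi$ is a supersolution for $g^*+t(d-h)$. This datum therefore lies in $K$, and (4.2) gives $\int\varphi d\le\int\varphi h$. Letting $t\to0$ and then $k\to\infty$, we obtain

$$\int f'(y^*)\varphi\,Gh\le\int\varphi h.$$

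The choice $h=1$ proves integrability, and the symmetry of $G$ proves the first inequality in (4.3). The second follows from (2.3), since $\varphi\not\equiv0$.

Let $y$ be any weak solution for $g^*$. Then $(y+y^*)/2$ is a supersolution for $g^*+d_0$, where

$$d_0=\min\Big\{\frac{f(y)+f(y^*)}2-f\Big(\frac{y+y^*}2\Big),\,1\Big\}\ge0.$$

By (4.2) and (4.3), $d_0=0$. Strict convexity gives $y=y^*$. □

## 5 Asymptotic properties of the optimal pairs

From now on $(u_\varepsilon,y_\varepsilon)$ is an arbitrary minimizer of (4.1). The state $y_\varepsilon$ need not be the minimal solution for $u_\varepsilon$, so Proposition 3.1 does not apply to it directly. We use optimality to control the difference between the two.

**Theorem 5.1** *As $\varepsilon\to0$, the following hold.*

(a) *$u_\varepsilon\to g^*$ strongly in $L^p$.*

(b) *If $p\ge2$, every sequence $\varepsilon\to0$ has a subsequence along which $y_\varepsilon$ converges strongly in $H^1$ to a weak solution for $g^*$.*

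(c) *If $g\notin K$ and $\Delta y^*\in L^2$, then $y_\varepsilon\to y^*$ in $H^1$ and $\Delta y_\varepsilon\to\Delta y^*$ in $L^2$.*

*Proof* (a) Comparison with a fixed pair $(u,y)\in\Xi_\Delta$ gives $\limsup\|g-u_\varepsilon\|_p\le\|g-u\|_p$. Since $\overline\Lambda=K$, we get $\|g-u_\varepsilon\|_p\to\operatorname{dist}(g,K)$. Uniform convexity gives the claim.

(b) Put $z=\underline y(u_\varepsilon)$ and $w=y_\varepsilon-z\ge0$. Since $p\ge2$, we have $0<f(z)\le f(y_\varepsilon)\in L^2$, so $(u_\varepsilon,z)\in\Xi_\Delta$. Optimality gives $\|\Delta y_\varepsilon\|_2\le\|\Delta z\|_2$. In terms of

$$b=-\Delta w=f(y_\varepsilon)-f(z)-w,$$

this inequality reads

$$\|b\|_2^2\le-2\int b\,(f(z)+u_\varepsilon-z).$$

Choose $t_1$ with $f'(t_1)\ge1$. On $\{z\ge t_1\}$ we have $b\ge0$. Elsewhere $b\ge-w$ and $f(z)\le f(t_1)$. Hence

$$\|b\|_2^2\le2f(t_1)\|w\|_1+2\|b\|_2\|u_\varepsilon-z\|_2.$$

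By (a), (2.5) and (3.3), $b$ stays bounded in $L^2$. So the functions $w$ are relatively compact in $H^1$, by (2.6).

Together with Proposition 3.2(a), this yields a subsequence along which $y_\varepsilon=z+w$ converges in $H^1$ and almost everywhere. Along it, $f(y_\varepsilon)=f(z)+b+w$ is equi-integrable. We may therefore pass to the limit in (2.2).

(c) Comparison with $(g^*,y^*)\in\Xi_\Delta$ gives $\|\Delta y_\varepsilon\|_2\le\|\Delta y^*\|_2$, because $\|g-u_\varepsilon\|_p\ge\|g-g^*\|_p$. By Lemma 4.1 and Theorem 4.2, $y_\varepsilon\to y^*$ in $H^1$ and $\Delta y_\varepsilon\rightharpoonup\Delta y^*$. The inequality between the norms makes the last convergence strong. □

## 6 On boundedness and optimality conditions for the limit state

In this section $g\notin K$. We first replace $y^*$ and $\varphi$ by functions on which the maximum principle can be used.

**Lemma 6.1** *Assume $Gg^+\in L^\infty$, and let $z_j\uparrow y^*$ be the sequence (3.1) for $u=g^*$. For $j\ge1$, $z_j$ is bounded above and*

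$$Az_j\le f(z_j)+g-\varphi^\sigma.\tag{6.1}$$

*There are $m>0$, independent of $j$, and $\psi_j\in G(L^\infty)$ such that*

$$m\le\psi_j\le\varphi,\qquad A\psi_j\ge f'(z_j)\psi_j.\tag{6.2}$$

*Proof* We have $z_j\le j+Gg^+$, and (6.1) follows from $h_j\le f(z_j)$.

Let $\rho=f'(y^*)\varphi$ and $\rho_k=\min\{\rho,k\}$ for $k\ge1$. By (2.3) and (4.3),

$$m:=c_\Omega\int\rho_1\le G\rho_k\le\varphi,\qquad \|G\rho_k\|_\infty\le C\|\rho_k\|_N\le Ck^{1-1/N}\|\rho\|_1^{1/N}.$$

For fixed $j$ the function $f'(z_j)$ is bounded, so $f'(z_j)G\rho_k\le k$ when $k$ is large. Also $f'(z_j)G\rho_k\le\rho$. Thus $\psi_j=G\rho_k$ satisfies (6.2) for such $k$. □

**Theorem 6.2** *If $p\le2$ and $g^+\in L^\infty$, then $y^*$ is bounded above.*

*Proof* Write $z=z_j$, $\psi=\psi_j$, $V=f'(z)$ and $M=\|g^+\|_\infty+1$. Since $\sigma\ge1$, we have $\varphi^\sigma\ge\psi-1$. Hence

$$Az\le f(z)+M-\psi.\tag{6.3}$$

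Put $T=\max\{t_0,\theta M/(\theta-1)\}$. By (F),

$$R(t):=f(t)+f'(t)(M-t)<0\qquad\text{for }t>T.$$

*Step 1: a comparison principle.* Let $\lambda,b\ge0$ be constants and $v=f(z)-\lambda\psi-b$. We claim that

$$z>T\ \text{ and }\ \psi\ge b\ \text{ a.e. on }\{v>0\}\quad\Longrightarrow\quad v\le0.\tag{6.4}$$

Since $z$ is bounded above, $f(z)$ and $v$ lie in $H^1\cap L^\infty$. For $0\le\xi\in H^1\cap L^\infty$ we have Kato's inequality

$$a(f(z),\xi)\le\int\big[V(Az-z)+f(z)\big]\xi.$$

For smooth $f$, this follows by testing the equation for $z$ with $f'(z)\xi$ and discarding $f''(z)|\nabla z|^2\xi\ge0$. In general, approximate $f$ by the smooth averages $\int_0^1f(t-\tau s)\omega(s)\,ds$, where $\omega$ is a mollifier supported in $(0,1)$. As $\tau\to0$, their derivatives converge to $f'$ pointwise, and boundedly on the range of $z$.

Take $\xi=v^+$. Using (3.2), (6.2) and (6.3), we obtain

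$$0\le\|v^+\|^2-\int V(v^+)^2=a(v,v^+)-\int Vvv^+\le\int\big[R(z)+V(b-\psi)-b\big]v^+.$$

Under the hypothesis of (6.4), the bracket is negative on $\{v>0\}$. This proves the claim.

*Step 2: a finite iteration.* Let $b_0=f(T)$ and fix an integer $\ell\ge2b_0/m$. We show that

$$f(z)\le\frac{\ell-i}2\,\psi+2^ib_0,\qquad i=0,1,\dots,\ell.\tag{6.5}$$

Where $f(z)>\ell\psi/2$ we have $f(z)>b_0$, so $z>T$. Thus (6.4) with $\lambda=\ell/2$ and $b=0$ gives the case $i=0$.

Assume (6.5) for some $i<\ell$, and take $\lambda=(\ell-i-1)/2$ and $b=2^{i+1}b_0$. On $\{v>0\}$ we have $f(z)>b_0$, so again $z>T$. On the same set, (6.5) gives $\psi/2>2^ib_0$, that is, $\psi>b$. So (6.4) proves (6.5) for $i+1$.

For $i=\ell$ we get $f(z_j)\le2^\ell f(T)$. This bound does not depend on $j$, and we let $j\to\infty$. □

We turn to the optimality system

$$\begin{cases}-\Delta y+y=f(y)+g-\varphi^{\sigma}&\text{in }\Omega,\\ -\Delta\varphi+\varphi=f'(y)\varphi,\quad\varphi>0&\text{in }\Omega,\\ \partial_\nu y=\partial_\nu\varphi=0&\text{on }\partial\Omega.\end{cases}\tag{6.6}$$

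**Proposition 6.3**

(a) *If $y^*$ is bounded above, then $\varphi\in L^\infty$. If also $f\in C^1$, then $(y^*,\varphi)$ solves (6.6) weakly.*

(b) *Conversely, let $y$ be a weak solution for $u\in L^p$. Let $0\le\phi\in L^{p'}$ be non-zero, with $f(y)\phi,\ f'(y)\phi\in L^1$ and $\phi=G(f'(y)\phi)$. Then the datum $g=u+\phi^\sigma$ is not in $K$, and for it $g^*=u$ and $y^*=y$.*

*Proof* (a) Let $0\le h\in L^\infty$, $\xi=Gh$ and $t>0$. The function $y^*+t\xi$ is a weak solution for

$$g^*+th-f(y^*+t\xi)+f(y^*)\in L^p.$$

Apply (4.2), divide by $t$ and let $t\to0$. This gives $\varphi\le G(f'_+(y^*)\varphi)$, where $f'_+$ is the right derivative. By (2.4), $\varphi$ is bounded. If $f\in C^1$, (4.3) turns this inequality into an equality.

(b) Let $z$ be a bounded weak solution for a bounded datum $v$. Then $z-y=Gh$ with $h=f(z)-f(y)+v-u$, and $\phi h\in L^1$. By Fubini's theorem, $\int\phi h=\int f'(y)\phi\,(z-y)$. Therefore

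$$\int\phi\,(u-v)=\int\phi\,\big[f(z)-f(y)-f'(y)(z-y)\big]\ge0.\tag{6.7}$$

By Proposition 3.2(c), $\int\phi\,(v-u)\le0$ for all $v\in K$. Hence $u$ is the point of $K$ nearest to $g$. Since $g\ne u$, we have $g\notin K$, and Theorem 4.2 gives $y^*=y$. □

**Corollary 6.4** *Let $p=2$, $g\in L^\infty\setminus K$, $f\in C^2$ and $f''>0$. For small $\varepsilon$,*

$$\|u_\varepsilon-g^*\|_2+\|y_\varepsilon-y^*\|_1\le C\varepsilon,\qquad \|y_\varepsilon-y^*\|+\|\Delta(y_\varepsilon-y^*)\|_2\le C\sqrt\varepsilon.\tag{6.8}$$

*Proof* By Theorem 6.2 and Proposition 6.3(a), $f(y^*)$ and $\varphi$ are bounded, and hence so are $y^*$ and $\Delta y^*$. Put

$$w=y_\varepsilon-y^*,\quad E=f(y_\varepsilon)-f(y^*)-f'(y^*)w,\quad X=\int E,\quad U=\|u_\varepsilon-g^*\|_2.$$

Since $f''>0$ and $y^*$ is bounded, $E\ge c\min\{w^2,|w|\}$. Thus $\|w\|_1\le C(\sqrt X+X)$.

As $\varphi$ is bounded, the computation leading to (6.7) gives $\int\varphi(g^*-u_\varepsilon)=\int\varphi E$. So the inequality $J_\varepsilon(u_\varepsilon,y_\varepsilon)\le J_\varepsilon(g^*,y^*)$ becomes

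$$\frac12U^2+\int\varphi E+\frac\varepsilon2\|\Delta w\|_2^2\le-\varepsilon\int\Delta y^*\Delta w\le C\varepsilon\|\Delta w\|_1.$$

Now $-\Delta w=E+(f'(y^*)-1)w+u_\varepsilon-g^*$, and $\varphi$ has a positive lower bound. Hence

$$U^2+X+\varepsilon\|\Delta w\|_2^2\le C\varepsilon(U+\sqrt X+X).$$

For small $\varepsilon$, Young's inequality bounds the left-hand side by $C\varepsilon^2$. Together with (2.6), this proves (6.8). □

## 7 On the critical exponent for the exponential non-linearity

In this section $f(t)=e^t$, $N\ge3$ and $n=N-2$. For $N\ge10$, let $\alpha$ be the smaller root of $\alpha(n-\alpha)=2n$, and put

$$p_N=1+\frac\alpha2=\frac{N+2-\sqrt{(N-2)(N-10)}}4.\tag{7.1}$$

Then $2<\alpha\le4\le n/2$, and $\alpha<4$ for $N\ge11$. For $N\le9$ we put $p_N=\infty$.

The next lemma bounds a positive supersolution of the linearized equation from below by a power of $e^z$. It is analogous to the growth estimates of Simon [14] and Wang [15] for positive Jacobi fields on minimal hypersurfaces. Our proof combines Moser's logarithmic test function [16] with a smoothed Green function, and so needs no smoothness of the boundary.

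**Lemma 7.1** *Let $g^+\in L^q$ with $q>N/2$. Let $\kappa\in(0,1]$ and $\beta\in(0,1/2]$ satisfy*

$$d:=1-\frac{\kappa n\beta^2}2>0,\qquad s:=\frac{\kappa(1-2\beta)}d\le1.$$

*Let $z\in G(L^p)$ be bounded above, let $\psi\in G(L^\infty)$, and assume*

$$Az\le\kappa e^z+g^+,\qquad A\psi\ge e^z\psi,\qquad\psi\ge m>0.$$

*Then $z\le s\log(\psi/m)+C$, where $C$ depends only on $\Omega,q,\|g^+\|_q,\kappa,\beta$.*

*Proof* We use the representatives defined at every point of $\Omega$ by the kernel formula for $G$, allowing $z$ to take the value $-\infty$. By Hölder's inequality and the kernel bound, $Gg^+\le C$ everywhere.

Put $w=\log(\psi/m)\ge0$ and $L=\sup(z-sw)<\infty$. We may assume $L>1$. Choose $x_0$ such that $Z=z(x_0)$ and $W=w(x_0)$ satisfy $Z-sW\ge L-1$. Then $Z>0$. Set

$$t=e^{-Z},\qquad\delta=P_t(x_0,\cdot),\qquad\Gamma=G\delta=\int_0^\infty e^{-\tau}P_{t+\tau}(x_0,\cdot)\,d\tau.$$

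We have $\int\delta=\int\Gamma=1$ and $c_\Omega\le\Gamma\le Ct^{-n/2}$.

*Step 1.* By the choice of $x_0$,

$$e^z\le e^{Z+1}\big(\psi/\psi(x_0)\big)^s.$$

Since $A\psi\ge0$, we have $P_\tau\psi(x_0)\le e^\tau\psi(x_0)$. As $0\le s\le1$, Jensen's inequality gives

$$P_\tau(e^z)(x_0)\le e^{Z+2}\quad(0<\tau\le1),\qquad\int\delta w\le W+1.\tag{7.2}$$

In the inequality $Z\le\kappa G(e^z)(x_0)+C$, split the time integral defining $G$ at $\tau=t$. The part over $(0,t)$ is at most $te^{Z+2}=e^2$. The remaining part equals $e^{-t}\int\Gamma e^z$. Therefore

$$Z\le\kappa\int\Gamma e^z+C.\tag{7.3}$$

*Step 2.* Test $A\Gamma=\delta$ with $\log\Gamma$ and with $w$. The bounds on $\Gamma$ and (7.2) give

$$I:=\int\frac{|\nabla\Gamma|^2}\Gamma=\int(\delta-\Gamma)\log\Gamma\le\frac n2Z+C,\qquad \int\nabla w\cdot\nabla\Gamma=\int(\delta-\Gamma)w\le W+1.$$

Next test $A\psi\ge e^z\psi$ with $\Gamma/\psi$, and use $\Gamma|\nabla w-\beta\nabla\log\Gamma|^2\ge0$:

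$$\int\Gamma e^z\le1+\int\nabla w\cdot\nabla\Gamma-\int\Gamma|\nabla w|^2\le1+(1-2\beta)\int\nabla w\cdot\nabla\Gamma+\beta^2I.$$

Inserting these estimates in (7.3), we find

$$Z\le\kappa(1-2\beta)W+\frac{\kappa n\beta^2}2Z+C.$$

This says that $d(Z-sW)\le C$, so $L\le1+C/d$. □

**Proposition 7.2** *Let $g\notin K$ and $g^+\in L^q$ with $q>N/2$. If $p<p_N$, or if $p=p_N$ and $N\ge11$, then $y^*$ is bounded above.*

*Proof* It suffices to prove $e^{y^*}\le C\varphi^s$ for some $0\le s<\sigma$. Indeed, $e^{y^*}-\varphi^\sigma$ is then bounded above, and

$$y^*=G(e^{y^*}-\varphi^\sigma+g)\le C+Gg^+.$$

Apply Lemma 7.1 with $\kappa=1$ to the pairs $(z_j,\psi_j)$ of Lemma 6.1, and let $j\to\infty$. This gives $e^{y^*}\le C\varphi^s$ with the following values of $s$.

- If $N\le9$, take $\beta=1/2$. Then $d=1-n/8>0$ and $s=0$.
- If $N=10$, take $\beta<1/2$. Then $s=1/(1+2\beta)$, which is arbitrarily close to $1/2=2/\alpha$.
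- If $N\ge11$, take $\beta=\alpha/n=1-2/\alpha<1/2$. Then $d=(4-\alpha)/2$ and $s=2/\alpha$.

For $N\ge10$, the condition $p<p_N$ means $\sigma>2/\alpha$. So all cases with $p<p_N$ are covered.

Let $N\ge11$ and $p=p_N$, so that $\sigma=2/\alpha$. We have just shown that $\varphi^\sigma\ge ce^{y^*}\ge ce^{z_j}$ for some $c\in(0,1)$. By (6.1), $Az_j\le(1-c)e^{z_j}+g^+$. Apply Lemma 7.1 again, with the same $\beta$ and with $\kappa=1-c$. Since $s$ is strictly increasing in $\kappa$, the new exponent is smaller than $\sigma$. □

For $N\le9$ this agrees with the classical range of [4]. The next construction shows that $p_N$ is the exact threshold in higher dimensions.

**Proposition 7.3** *Let $N\ge10$ and $p>p_N$. For every $x_0\in\Omega$ there is $g\in L^\infty\setminus K$ such that $y^*=-2\log|x-x_0|+O(1)$.*

*Proof* We construct a positive function $\phi$ and define

$$y=\log\frac{\phi-\Delta\phi}\phi,\qquad u=-\Delta y+y-e^y,\qquad g=u+\phi^\sigma.\tag{7.4}$$

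The task is to make $g$ bounded. Put $r=|x-x_0|$, $D=r\,d/dr$ and $\mu=2-\alpha\sigma$. Since $p>p_N$, we have $0<\mu<2$. Write $S\in\mathcal O_\gamma$ if $D^kS=O(r^\gamma)$ as $r\to0$ for every $k\ge0$.

*Step 1: the local profile.* On radial functions $r^2\Delta=D^2+nD$. Let $\phi=r^{-\alpha}e^S$ with $S\in\mathcal O_\mu$. Using $\alpha(n-\alpha)=2n$, we find, for small $r$,

$$r^2e^y=2n+B,\qquad B=r^2-D^2S-(n-2\alpha)DS-(DS)^2.$$

Consequently $r^2g=\mathcal E(S)$, where

$$\mathcal E(S)=-(D^2+nD)\log(2n+B)-B+r^\mu e^{\sigma S}+r^2\log(2n+B)-2r^2\log r.$$

If $H\in\mathcal O_\gamma$ with $\gamma\ge\mu$, Taylor's formula gives

$$\mathcal E(S+H)=\mathcal E(S)+Q(D)H+O(r^{\gamma+\mu}),\tag{7.5}$$

where

$$Q(\gamma)=\gamma(\gamma+n-2\alpha)\Big(1+\frac{\gamma(\gamma+n)}{2n}\Big).$$

Since $n\ge2\alpha$, we have $Q(\gamma)>0$ for $\gamma>0$.

Suppose $S$ is a polynomial in $r^\mu$ without constant term. Then $\mathcal E(S)+2r^2\log r$ is an analytic function of $(r^\mu,r^2)$ that vanishes at the origin. Hence

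$$\mathcal E(S)=\sum_{0<j\mu<2}c_jr^{j\mu}-2r^2\log r+O(r^2).$$

By (7.5), adding $-c_jr^{j\mu}/Q(j\mu)$ to $S$ removes $c_j$ and leaves the earlier coefficients unchanged. Starting from $S=0$, we remove the whole sum in finitely many steps.

Finally, add $H=2r^2\log r/Q(2)$. This function satisfies $Q(D)H=2r^2\log r+O(r^2)$, and it lies in $\mathcal O_\gamma$ for $\gamma=\max\{\mu,2-\mu\}$. By (7.5), we have found $S\in\mathcal O_\mu$ with $\mathcal E(S)=O(r^2)$.

*Step 2: extension to $\Omega$.* Let $\chi\in C_0^\infty(\Omega)$ be non-negative and equal to one near $x_0$. Set

$$\phi=C_0+\chi r^{-\alpha}e^S.$$

The function $(1-\Delta)(\chi r^{-\alpha}e^S)$ is positive near $x_0$ and bounded elsewhere. So $\phi-\Delta\phi\ge1$ if $C_0$ is large. Define $y,u,g$ by (7.4).

Near $x_0$ we have $\phi=r^{-\alpha}e^{S+H}$, now with $H=\log(1+C_0r^\alpha e^{-S})\in\mathcal O_\alpha$. Since $\alpha>2$, (7.5) shows that $g$ is bounded near $x_0$. Away from $x_0$ all the functions are smooth, and they are constant outside the support of $\chi$. Thus $g\in L^\infty$ and $y=-2\log r+O(1)$.

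We have $\alpha p'=\alpha+\alpha\sigma<\alpha+2<N$. Hence $\phi\in L^{p'}$, $u\in L^p$ and $e^y\phi\in L^1$. Also $y\in H^1$ and $e^y\in L^1$.

Both $y$ and $\phi-C_0$ are compactly supported $W^{2,1}$ functions. By mollification, any such function $v$ satisfies $v=G(v-\Delta v)$. Therefore $y=G(e^y+u)$ and $\phi=G(e^y\phi)$. Proposition 6.3(b) gives $g\notin K$ and $y^*=y$. □

**Remark 7.4** The assumption $g\notin K$ cannot be removed from the boundedness results when $N\ge10$. Repeat the construction without the term $r^\mu e^{\sigma S}$, taking $\mu=1$. This time $u$ itself is bounded. Moreover $\phi\in L^2$, because $2\alpha\le8<N$. Proposition 6.3(b) and Theorem 4.2, applied with $p=2$, show that the unbounded function $y$ is the only weak solution for $u$.

## 8 Conclusion

We can now state the main results in terms of the original BVP.

**Definition 8.1** An *approximate solution* of (1.1) is a weak solution for the datum $g^*$, the point of $K$ nearest to $g$ in $L^p$.

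**Remark 8.2** This is Definition 7.1 of [1] without the inequality numbered (7.2) there. Indeed, the controls in the weak closure of $\Xi_\Delta$ form a set between $\Lambda$ and $K=\overline\Lambda$, so the distance minimized in [1] is $\operatorname{dist}(g,K)$. The omitted inequality is

$$\|y^*\|^2\le\frac{2N}{N-2}\int F(y^*)-\frac2{N-2}\int g^*\,(x-x_0)\cdot\nabla y^*.$$

To see that it must be omitted, let $\Omega$ be a ball, $N\ge3$, $F(t)=f(t)=e^{t+3}$ and $g=0$. All the hypotheses of [1] hold. Any weak solution $y$ for a datum $u$ satisfies

$$\int u=\int(y-e^{y+3})\le-4|\Omega|,$$

with equality only if $y\equiv-3$. By Hölder's inequality, $g^*\equiv-4$ and $y^*\equiv-3$. The omitted inequality would then read $9\le2N/(N-2)$, which is false.

**Theorem 8.3** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected Lipschitz domain, and let $f$ satisfy (F). Let $2N/(N+2)<p<\infty$ and $g\in L^p(\Omega)$. Then (4.1) has minimizers, and the following hold for any choice $(u_\varepsilon,y_\varepsilon)$ of them.*

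(i) *Approximate solutions exist. If (1.1) is solvable, they are its weak solutions. Otherwise there is exactly one, $y^*$.*

(ii) *As $\varepsilon\to0$, $u_\varepsilon\to g^*$ strongly in $L^p$. Every sequence $\varepsilon\to0$ has a subsequence along which $\underline y(u_\varepsilon)$ converges strongly in $H^1$ to an approximate solution. If $p\ge2$, the same holds for $y_\varepsilon$. If (1.1) is not solvable, no subsequence is needed.*

(iii) *Suppose (1.1) is not solvable, $g\in L^\infty$ and $p\le2$. Then, whatever the dimension,*

$$y^*,\ \Delta y^*,\ g^*\in L^\infty(\Omega),$$

*and $y_\varepsilon\to y^*$ in $H^1$, $\Delta y_\varepsilon\to\Delta y^*$ in $L^2$. If $f\in C^1$, then $(y^*,(g-g^*)^{p-1})$ is the only weak solution of (6.6) in $(H^1\cap L^\infty)^2$. If $p=2$, $f\in C^2$ and $f''>0$, the error estimates (6.8) hold.*

*Proof* Minimizers exist by Lemma 4.1. Part (i) follows from Proposition 3.2(b) and Theorem 4.2. Part (ii) follows from Theorem 5.1(a) and (b), Proposition 3.2(a) and uniqueness.

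In (iii), $f(y^*)$ and $\varphi$ are bounded by Theorem 6.2 and Proposition 6.3(a). Hence $g^*=g-\varphi^\sigma$, $y^*=G(f(y^*)+g^*)$ and $\Delta y^*$ are bounded. The remaining assertions follow from Theorem 5.1(c), Proposition 6.3 and Corollary 6.4. □

**Theorem 8.4** *Let $\Omega$ and $p$ be as in Theorem 8.3, with $N\ge3$ and $f(t)=e^t$. Let $p_N$ be given by (7.1) for $N\ge10$, and $p_N=\infty$ for $N\le9$.*

(i) *Suppose $p<p_N$, or $p=p_N$ and $N\ge11$. If $g\in L^p\cap L^q$ for some $q>N/2$ and (1.1) is not solvable, then $y^*$ and $g-g^*$ are bounded, and $(y^*,(g-g^*)^{p-1})$ solves (6.6).*

(ii) *If $p>p_N$, there is $g\in L^\infty$ for which (1.1) is not solvable and the approximate solution is unbounded.*

*Proof* Part (i) follows from Propositions 7.2 and 6.3(a), together with the lower bound $y^*\ge G(g-\varphi^\sigma)$. Part (ii) is Proposition 7.3. □

For example, $p_{10}=3$ and $p_{11}=5/2$, and $p_N\to2$ as $N\to\infty$. Thus $p=2$ is the largest exponent for which the boundedness in Theorem 8.3(iii) holds in all dimensions.

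Two cases remain open. We do not decide boundedness for $(N,p)=(10,3)$. For $p<2$, we prove convergence of the optimal states $y_\varepsilon$ themselves only when $g\notin K$ and $\Delta y^*\in L^2$.

## References

1. Kogut, PI, Manzo, R, Putchenko, AO: On approximate solutions to the Neumann elliptic boundary value problem with non-linearity of exponential type. Bound. Value Probl. (2016). doi:10.1186/s13661-016-0717-1
2. Casas, E, Kavian, O, Puel, JP: Optimal control of an ill-posed elliptic semilinear equation with an exponential non linearity. ESAIM Control Optim. Calc. Var. **3**, 361-380 (1998)
3. Kogut, PI, Kupenko, OP, Manzo, R: On regularization of an optimal control problem for ill-posed nonlinear elliptic equations. Abstr. Appl. Anal. **2020**, Article ID 7418707 (2020)
4. Crandall, MG, Rabinowitz, PH: Some continuation and variational methods for positive solutions of nonlinear elliptic eigenvalue problems. Arch. Ration. Mech. Anal. **58**, 207-218 (1975)
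5. Mignot, F, Puel, JP: Sur une classe de problèmes non linéaires avec non linéarité positive, croissante, convexe. Commun. Partial Differ. Equ. **5**, 791-836 (1980)
6. Joseph, DD, Lundgren, TS: Quasilinear Dirichlet problems driven by positive sources. Arch. Ration. Mech. Anal. **49**, 241-269 (1973)
7. Brezis, H, Vázquez, JL: Blow-up solutions of some nonlinear elliptic problems. Rev. Mat. Univ. Complut. Madrid **10**, 443-469 (1997)
8. Cabré, X, Figalli, A, Ros-Oton, X, Serra, J: Stable solutions to semilinear elliptic equations are smooth up to dimension 9. Acta Math. **224**, 187-252 (2020)
9. Figalli, A, Franceschini, F: Stable semilinear elliptic equations: ε-regularity à la Brezis and dimensional bounds for the singular set. arXiv:2606.21546 (2026)
10. Berestycki, H, Lions, PL: Sharp existence results for a class of semilinear elliptic problems. Bol. Soc. Bras. Mat. **12**, 9-19 (1981)
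11. Baras, P, Pierre, M: Critère d'existence de solutions positives pour des équations semi-linéaires non monotones. Ann. Inst. Henri Poincaré, Anal. Non Linéaire **2**, 185-212 (1985)
12. Martel, Y: Uniqueness of weak extremal solutions of nonlinear elliptic problems. Houst. J. Math. **23**, 161-168 (1997)
13. Cabré, X, Martel, Y: Weak eigenfunctions for the linearization of extremal elliptic problems. J. Funct. Anal. **156**, 30-56 (1998)
14. Simon, L: A general asymptotic decay lemma for elliptic problems. In: Handbook of Geometric Analysis, No. 1. International Press, Somerville (2008)
15. Wang, Z: Mean convex smoothing of mean convex cones. arXiv:2202.07851 (2022)
16. Moser, J: On Harnack's theorem for elliptic differential equations. Commun. Pure Appl. Math. **14**, 577-591 (1961)
17. Davies, EB: Heat Kernels and Spectral Theory. Cambridge University Press, Cambridge (1989)
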